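# The Exact Rate of Deterministic Incremental Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

With enough data, the stochastic average gradient (SAG) method converges at a rate that does not depend on the condition number. Its round-robin variant loses this property. We determine exactly what determinism costs. For every number of smooth, strongly convex components and every condition number $\kappa$, we find the best linear rate of any deterministic first-order method, including methods that choose the components adaptively. The rate is attained by a round-robin method with the iteration cost and memory of SAG. With two or more components, it is strictly better than the worst-case rate of every full gradient method. We also show that well-mixed data does not remove the dependence on $\kappa$ for round-robin methods with constant coefficients. Even if the components differ only by linear terms, the best such method needs $\Theta(\kappa^{1/3})$ passes per digit of accuracy on large data sets, compared with $\Theta(\kappa^{1/4})$ on quadratics.

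## 1 Introduction

Our subject is the minimization of a finite sum

$$f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad \theta\in\mathbb R^d .$$

Each component $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu<L$. A typical component is a convex loss plus a quadratic regularizer. We write $\theta^*$ for the minimizer and $\kappa=L/\mu$. Cost is measured in evaluations of single components, and $n$ evaluations form a pass.

SAG [11] stores the latest gradient of every component, refreshes one at random, and steps along their average. Its bound on the expected objective gap contracts by $1-\min\{\frac1{16\kappa},\frac1{8n}\}$ per iteration. For $n\ge2\kappa$, a constant number of passes therefore gains a digit of accuracy. Glasmachers [5] made the method deterministic by combining round-robin selection with the learning rate $\frac2{5Ln}$. He obtained an elementary proof of the rate $1-\Theta(\frac1{n\kappa})$ and identified the return of $\kappa$ as its drawback. This raises the question of how fast a deterministic method can be.

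Round-robin SAG is also known as the incremental aggregated gradient method [2, 7]. The best guarantees for it and for its doubly averaged relative require order $\kappa$ passes per digit [5, 9, 16]. Woodworth and Srebro [14] proved that order $\sqrt\kappa$ passes are necessary for deterministic methods, and Nesterov's method [10] attains this order with full gradients. These results do not tell us whether a deterministic method can profit from the sum structure at all, or in which order it should visit the components. To our knowledge, the optimal rate was known only for $n=1$. There it equals $1-1/\sqrt\kappa$, by the triple momentum method [13] and the lower bound of Drori and Taylor [4].

We show that for every $n$ the optimal rate of $\|\theta^{(t)}-\theta^*\|$ is the solution $\rho\in(0,1)$ of

$$\sum_{a=1}^{n}\rho^{\,n-2a}-\frac{1-\rho^n}{2-\rho^n}=n\,\frac{\kappa+1}{\kappa-1},\tag{1}$$

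and that round robin is an optimal order. The upper bound comes from a new method, analyzed with the convexity inequalities used for $n=1$ in [8, 13]. The lower bound uses smoothed maxima of affine functions, in the spirit of [4]. Its main new ingredient is an exchange argument that adapts a hard instance for round robin, online, to any other order.

That instance is tailored to the order in which it is read. In Section 3 we therefore turn to problems on which all components have the same curvature, so that no order is adversarial. We determine the best dependence on $\kappa$ that methods of the SAG type can achieve there.

## 2 Analysis of deterministic methods

We rescale the objective so that $L-\mu=2$. Then $h_i(\theta)=f_i(\theta)-\frac\mu2\|\theta\|^2$ is convex with a 2-Lipschitz gradient, and the right side of (1) equals $N=n(1+\mu)$. Put $\sigma=\rho^n$ and

$$c_a=\rho^{\,n-2a}\quad(1\le a<n),\qquad c_n=\frac{1+(1-\sigma)^2}{1-(1-\sigma)^2},\qquad \gamma=\frac{2(1-\sigma)}{\sigma(2-\sigma)} .$$

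Since $c_n=\frac1\sigma-\frac{1-\sigma}{2-\sigma}$, equation (1) reads $\sum_a c_a=N$. Pairing $c_a$ with $c_{n-a}=1/c_a$ shows that this sum decreases strictly from $\infty$ to $n$ as $\rho$ runs through $(0,1)$. Hence $\rho$ is well defined. The same pairing and the inequality $\sigma+1/\sigma<2c_n$ give $N\le nc_n$, that is,

$$\sigma\le1-1/\sqrt\kappa,\quad\text{with equality only for } n=1.\tag{2}$$

**The method.** We keep an iterate $\theta$ and two vectors $y_i,q_i$ per component. From a starting point $x^{(0)}$, one pass computes

$$\theta^{(0)}=x^{(0)}-\frac{\nabla f(x^{(0)})}{1+\mu},\qquad y_i=\nabla h_i(x^{(0)})+\theta^{(0)}-x^{(0)},\qquad q_i=2x^{(0)}-\nabla h_i(x^{(0)}).$$

In iteration $t$, the *age* of component $i$ is the number $a(i)\in\{1,\dots,n\}$ congruent to $t-i$ modulo $n$. The component $j$ of age $n$ is visited:

$$\begin{aligned}
x&=(1-\sigma^2)\,\theta+\tfrac{\sigma^2}{2}(q_j+y_j),& p&=\nabla h_j(x),& s&=(y_j-p)/\gamma,\\
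y_i&\leftarrow y_i+(1-c_{a(i)})\,s\quad\text{for all } i,& q_j&\leftarrow2x-p,& \theta&\leftarrow\theta+s .
\end{aligned}\tag{3}$$

Unlike SAG, the method uses each new gradient to correct every entry of the table. The corrections can be deferred. Between two visits, $y_j$ receives $\sum_{k=1}^{n-1}(1-\rho^{2k-n})s^{(t-k)}$, which is the difference of a plain and a geometrically weighted sliding sum. An iteration thus takes one gradient and $\mathcal O(d)$ operations, with $\mathcal O(nd)$ memory.

For the lower bound, a *deterministic method* chooses each index $j^{(t)}$ and point $x^{(t)}$ as an arbitrary function of the previous answers. It receives the value and the gradient of $f_{j^{(t)}}$ at $x^{(t)}$. It knows $n$, $L$ and $\mu$, and its output is unrestricted.

**Theorem 1.** *Let $n\ge1$ and $\kappa>1$, and let $\rho$ solve (1).*

*(a) On every problem, method (3) satisfies*
$$\|\theta^{(t)}-\theta^*\|^2\le n\kappa\,\rho^{2t}\,\|x^{(0)}-\theta^*\|^2 .$$

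*(b) For every deterministic method, every $T\ge1$ and every $d\ge3T+1$, there is a problem on which the output $\hat\theta$ after $T$ evaluations satisfies*
$$\|\hat\theta-\theta^*\|^2\ge\tfrac12\,\rho^{2T}\,\|x^{(0)}-\theta^*\|^2>0 .$$

*Proof.* Part (a) follows from Lemma 2 and inequality (2).

For part (b) we may assume $x^{(0)}=0$. We construct the problem while the method runs. Put $K=2T$. When the method announces $(j^{(t)},x^{(t)})$, we choose a unit vector $v_t$ orthogonal to $v_1,\dots,v_{t-1}$ and to $x^{(1)},\dots,x^{(t)}$. We also pass $j^{(t)}$ to the online rule of Lemma 3. After the method stops, we extend the index sequence arbitrarily to length $K$. We then choose orthonormal vectors $v_{T+1},\dots,v_K$ orthogonal to the earlier $v_k$, to all queries, and to $\hat\theta$.

Lemma 4 turns these data into a problem with minimizer $\theta^*=\sum_{k\le K}\rho^kv_k$. By the same lemma, the correct answer to query $t$ depends only on data fixed by time $t$. We can therefore give that answer during the run. Finally,

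$$\|\hat\theta-\theta^*\|^2\ge\sum_{k=T+1}^{2T}\rho^{2k}=\frac{\rho^{2T}}{1+\rho^{2T}}\,\|\theta^*\|^2 .\qquad\square$$

The first lemma needs one standard fact. A convex function $h$ with a 2-Lipschitz gradient satisfies [10, Theorem 2.1.5]

$$h(x')\ge h(x)+\langle\nabla h(x),x'-x\rangle+\tfrac14\|\nabla h(x')-\nabla h(x)\|^2 .$$

Associate with $x$ the quantities $p=\nabla h(x)$, $q=2x-p$ and $\varphi=2h(x)-\frac12\|p\|^2$, and likewise for $x'$. The inequality becomes $\varphi-\varphi'\le\langle p,q-q'\rangle$. If $h(0)=0$ and $\nabla h(0)=0$, then also taking $x=0$ or $x'=0$ gives

$$0\le\varphi\le\langle p,q\rangle,\qquad \varphi-\varphi'\le\langle p,q-q'\rangle.\tag{4}$$

**Lemma 2.** *Along the iteration (3) there are numbers $E^{(t)}$ with*

$$E^{(0)}\le n\|x^{(0)}-\theta^*\|^2,\qquad E^{(t)}\le\rho^2E^{(t-1)},\qquad E^{(t)}\ge(1-\sigma)^2\|\theta^{(t)}-\theta^*\|^2 .$$

*Proof.* The identity $\sum_iy_i=-n\mu\theta$ holds initially. It is preserved because $\sum_a(1-c_a)=-n\mu$.

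Subtract $\theta^*$ from $\theta$ and $x$, subtract $\nabla h_i(\theta^*)$ from $y_i$ and from the gradient of $h_i$, and subtract $2\theta^*-\nabla h_i(\theta^*)$ from $q_i$. This changes neither (3) nor the identity above. We may thus assume $\theta^*=0$, $\nabla h_i(0)=0$ and $h_i(0)=0$.

Index the components by their age in the coming iteration. Let $z_a=\theta-y_a$, so that $\sum_az_a=N\theta$. Let $\varphi_a$ be the value of $\varphi$ at the latest evaluation of that component. Define

$$E=\sum_{a=1}^n\rho^{2a}\left(\|z_a\|^2-\|\theta\|^2+\varphi_a\right).$$

Initially $z_a=x^{(0)}-p_a$ with $p_a=\nabla h_a(x^{(0)})$. By (4),

$$\|z_a\|^2+\varphi_a\le\|x^{(0)}-p_a\|^2+\langle p_a,2x^{(0)}-p_a\rangle=\|x^{(0)}\|^2,$$

which proves the first claim.

For the second claim, write $c=c_n$ and $z=z_n$, and note that

$$\sum_{a<n}\rho^{2a}=\sum_{a<n}\rho^{2n-2a}=\sigma(N-c).\tag{5}$$

An iteration adds $c_as$ to $z_a$ and $s$ to $\theta$. It raises each age $a<n$ by one and resets age $n$ to one. Let $E^+$ be the new value of $E$. By (5), the components of age $a<n$ contribute

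$$\sum_{a<n}\Big(2\sigma\langle z_a,s\rangle+\rho^{2n-2a}\|s\|^2-\rho^{2a}\big(2\langle\theta,s\rangle+\|s\|^2\big)\Big)=2\sigma\langle c\theta-z,s\rangle$$

to $\rho^{-2}E^+-E$. Let $q,\varphi$ be the new values for the visited component, and $q',\varphi'$ the old ones. Adding its contribution gives

$$\begin{aligned}\rho^{-2}E^+-E={}&(1-\sigma^2)(\|z\|^2-\|\theta\|^2)-2(1-\sigma c)\langle\theta,s\rangle\\&+2(c-\sigma)\langle z,s\rangle+(c^2-1)\|s\|^2+\varphi-\sigma^2\varphi'.\end{aligned}$$

From (3) we have $p=\theta-z-\gamma s$ and $q-\sigma^2q'=(1-\sigma^2)(\theta+z)+\gamma s$. A convex combination of the upper bounds in (4) yields

$$\begin{aligned}\varphi-\sigma^2\varphi'&\le\langle p,q-\sigma^2q'\rangle\\&=(1-\sigma^2)(\|\theta\|^2-\|z\|^2)+\gamma\sigma^2\langle\theta,s\rangle-\gamma(2-\sigma^2)\langle z,s\rangle-\gamma^2\|s\|^2 .\end{aligned}$$

The definitions of $c$ and $\gamma$ give

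$$2(1-\sigma c)=\gamma\sigma^2,\qquad2(c-\sigma)=\gamma(2-\sigma^2),\qquad c^2-1=\gamma^2 .$$

All terms cancel, so $E^+\le\rho^2E$.

For the third claim, use $\varphi_a\ge0$ and $\rho^{2a}\|z_a\|^2\ge2\sigma\langle z_a,\theta\rangle-\rho^{2n-2a}\|\theta\|^2$. Summing and applying (5) gives $E\ge(2\sigma c-1-\sigma^2)\|\theta\|^2$. The claim follows since $\sigma c=1-\frac{\sigma(1-\sigma)}{2-\sigma}\ge1-\sigma(1-\sigma)$. $\square$

We turn to the hard instance. Its component gradients must cancel at $\theta^*$ in every coordinate, while smoothness limits what a component can contribute between two visits. The next lemma meets both requirements without knowing the order in advance. Put

$$w_k=\rho^{2k},\qquad\nu=\frac{2(1-\sigma)}{2-\sigma}\in(0,1).$$

**Lemma 3.** *There is a rule that reads indices $j^{(1)},\dots,j^{(K)}$ one at a time and produces numbers $c_{i,k}$, for $1\le i\le n$ and $1\le k\le K$, with the following properties.*

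1. *If $i=j^{(t)}$, then $c_{i,1},\dots,c_{i,t}$ are fixed by time $t$, and $c_{i,t}\ge1-\nu$.*
2. *$\sum_ic_{i,k}=N$ for every $k$.*
3. *If $t<t'$ are consecutive visits to component $i$, then*
$$\nu(2-\nu)w_t+\sum_{k=t+1}^{t'}w_k(1-c_{i,k}^2)\ \ge\ \nu(1+c_{i,t'})\,w_{t'} .\tag{6}$$
*If $t$ is the last visit to $i$, then the left side with $t'=K$ is nonnegative.*

*Proof.* Let $\alpha=2\nu-\nu^2$ and $\beta=\nu-\nu^2/4$, so that $0<\beta\le\alpha$. An *arc* on an integer interval $[b,e]$ with $b<e$ is a sequence $S(b),\dots,S(e)$ such that

$$S(b)=\alpha w_b,\qquad S(e)=\beta w_e,\qquad S(k)\ge\alpha w_k\ \ (k<e),\qquad S(k)-S(k-1)\le w_k .$$

Its *capacity* at $k$ is $\sqrt{1-(S(k)-S(k-1))/w_k}$ for $b<k\le e$, and zero elsewhere.

*Standard arcs.* On $[b,b+n]$ define

$$S(b+a)=w_b\Big(\alpha+\sum_{m=1}^a(\rho^{2m}-\rho^{2n-2m})\Big).$$

For $a<n$ the sum is nonnegative, because it compares the $a$ largest with the $a$ smallest of the numbers $\rho^2,\dots,\rho^{2n-2}$. For $a=n$ it equals $\sigma^2-1$. Since $1-\alpha=\sigma^2/(2-\sigma)^2=\sigma^2(1-\beta)$, we get $S(b+n)=\beta w_{b+n}$. So $S$ is an arc, with capacity $\rho^{n-2a}$ at $b+a$. Together, the standard arcs with $b\ge1-n$ have capacity

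$$D=\sum_{a=1}^n\rho^{n-2a}=N+\nu/2$$

at every $k\ge1$.

*Exchange.* Let $S$ and $S'$ be arcs on $[b,e]$ and $[b',e']$, where $b<b'<e<e'$. Then $S'(b')\le S(b')$ and $S(e)\le S'(e)$. Hence $\min(S,S')$ is an arc on $[b',e]$. Following first $S$, then $\max(S,S')$, and then $S'$ gives an arc on $[b,e']$.

At each step of the overlap, the increments of the minimum and the maximum lie between the two original increments and have the same sum. The square root is concave. Exchanging the endpoints in this way therefore never lowers the total capacity at any $k$.

*The rule.* Give the components fictitious visits at times $1-n,\dots,0$, and give every $k\ge1$ a demand $D_k=D$. Before time $t$ we maintain two invariants.

- Each component owns one open arc, which starts at its latest visit. In the order of their starting times, these arcs end at $t,\dots,t+n-1$.
- For every $k\ge1$, the remaining demand $D_k\ge0$ is at most the total capacity at $k$ of the open arcs and of the standard arcs with $b\ge t$.

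Standard arcs satisfy both invariants at $t=1$.

At time $t$, let $i=j^{(t)}$. As long as the arc of $i$ ends after $t$, exchange its endpoint with that of the open arc ending one step earlier. That arc starts earlier, so the exchange applies. The other arcs keep their relative order.

The arc of $i$ now lives on an interval $[b,t]$, and we close it. For each $k\ge1$ in $(b,t]$, let $\pi_k$ be the minimum of $D_k$ and the capacity of this arc at $k$, and subtract $\pi_k$ from $D_k$. Set $c_{i,k}=\pi_k$ for $k<t$, and $c_{i,t}=\pi_t-\nu/2$. The standard arc on $[t,t+n]$ becomes the open arc of $i$. Both invariants are preserved.

After time $K$, process the open arcs one after another in the same way for $k\le K$, now always setting $c_{i,k}=\pi_k$.

*Verification.* At the end no capacity remains at $k\le K$, so the demand there is exhausted. Thus $\sum_ic_{i,k}=D-\nu/2=N$.

When an arc closes at time $t$, the demand $D_t=D\ge1$ is still untouched. The squared capacity of the arc at $t$ is at least $1-\beta=(1-\nu/2)^2$. Hence $c_{i,t}\ge1-\nu$.

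For a closed arc on $[t,t']$ with $t\ge1$ we have

$$\sum_{k=t+1}^{t'}w_k(1-\pi_k^2)\ge S(t')-S(t)=\beta w_{t'}-\alpha w_t .$$

Substituting $\pi_{t'}=c_{i,t'}+\nu/2$ gives (6). After the last visit, the same telescoping bounds the left side of (6) from below by $S(K)\ge0$. $\square$

**Lemma 4.** *Given the numbers of Lemma 3 and orthonormal vectors $v_1,\dots,v_K$, there is a problem with minimizer $\theta^*=\sum_k\rho^kv_k$ and the following property. If $i=j^{(t)}$ and $x\perp v_t,\dots,v_K$, then $f_i(x)$ and $\nabla f_i(x)$ are determined by $x$, the indices up to time $t$, and the $v_k$ and $c_{i,k}$ with $k\le t$.*

*Proof.* Fix $i$, and let $t_1<\dots<t_m$ be its visits. Define

$$p_l=\sum_{k\le t_l}(1-c_{i,k})\rho^kv_k-\nu\rho^{t_l}v_{t_l}\quad(l\le m),\qquad p_{m+1}=\sum_{k\le K}(1-c_{i,k})\rho^kv_k .$$

The difference $\Delta_l=p_{l+1}-p_l$ equals $\nu\rho^{t_l}v_{t_l}$ plus a combination of later basis vectors. With property 1 of Lemma 3, this gives

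$$\langle p_{l'},\Delta_l\rangle=0\quad(l'<l),\qquad\langle p_l,\Delta_l\rangle=\nu(1-\nu-c_{i,t_l})w_{t_l}\le0 .\tag{7}$$

Let $\delta_1=0$ and $\delta_{l+1}=\delta_l-\frac12\langle p_l,\Delta_l\rangle$. For $\lambda$ in the probability simplex write $p(\lambda)=\sum_l\lambda_lp_l$, and set

$$h_i(x)=\max_\lambda\Big\{\langle p(\lambda),x\rangle-\tfrac14\|p(\lambda)\|^2-\sum_l\lambda_l\delta_l\Big\},\qquad f_i=h_i+\tfrac\mu2\|\cdot\|^2 .$$

The function $h_i$ is the conjugate of a $\frac12$-strongly convex function. It is therefore convex with a 2-Lipschitz gradient, and this gradient equals $p(\lambda)$ at any maximizer. The expression in braces is concave in $\lambda$. Its derivative when weight moves from $l$ to $l+1$ is

$$\tfrac12\langle\Delta_l,\ 2x-p(\lambda)+p_l\rangle .\tag{8}$$

First take $x=\theta^*$ and put all weight on $m+1$. The vector $2\theta^*-p_{m+1}+p_l$ has coordinate $(2-\nu)\rho^{t_l}$ at $t_l$, and coordinates $(1+c_{i,k})\rho^k$ for $k>t_l$. For $l<m$, twice (8) is therefore the left side of (6) minus its right side. For $l=m$ it is the left side with $t'=K$. All these derivatives are nonnegative, so this $\lambda$ is a maximizer and $\nabla h_i(\theta^*)=p_{m+1}$. Property 2 now yields

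$$\sum_i\nabla f_i(\theta^*)=(n\mu+n-N)\,\theta^*=0 .$$

Next let $t=t_l$ and $x\perp v_t,\dots,v_K$. Suppose that the largest index in the support of a maximizer is $l'+1>l$. Then $x\perp\Delta_{l'}$, and (7) gives

$$\langle\Delta_{l'},\,p(\lambda)-p_{l'}\rangle\ge\lambda_{l'+1}\|\Delta_{l'}\|^2>0 .$$

By (8), moving weight from $l'+1$ to $l'$ increases the objective, a contradiction. The maximum thus involves only $p_1,\dots,p_l$ and $\delta_1,\dots,\delta_l$, which depend only on the stated data. $\square$

## 3 Analysis of round-robin methods on homogeneous data

Call a problem *homogeneous* if all differences $f_i-f_j$ are affine. Estimating a mean is the simplest example. Adapting the model of [1], call a round-robin method *stationary* if it has the form

$$\theta^{(t)}=\sum_{k=1}^m\left(\alpha_k\theta^{(t-k)}-\beta_kg^{(t-k)}\right),\qquad g^{(t)}=\nabla f_{t\bmod n}(\theta^{(t)}).\tag{9}$$

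The order $m$ and the real coefficients may depend on $n$, $L$ and $\mu$. This covers the round-robin versions of SAG and SAGA [3], the method of [9], and their variants with constant momentum. In this section $\rho\in(0,1)$ is a free parameter. A method has *rate* $\rho$ on a class if $\theta^{(t)}-\theta^*=\mathcal O(\rho^t)$ for every problem in the class, in every dimension, and for all choices of the $m$ starting points.

**Theorem 5.** *Let $n\ge2$ and $8\le\kappa\le n^3$. The infimum $\rho$ of the rates of stationary methods on homogeneous problems satisfies*
$$n\ln(1/\rho)=\Theta(\kappa^{-1/3}).$$
*On homogeneous quadratic problems it satisfies $n\ln(1/\rho)=\Theta(\kappa^{-1/4})$. The constants are absolute, and both upper bounds on $n\ln(1/\rho)$ hold for all $\kappa\ge8$.*

The proof treats the method as an analytic function, as in the gain margin analysis of [12].

*Proof.* Write $r=\ln(1/\rho)$, $A(z)=1-\sum_k\alpha_kz^k$ and $B(z)=\sum_k\beta_kz^k$. With $z$ acting as a delay by one step, (9) reads $A\theta+Bg=0$.

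*No method is faster.* Suppose a method has rate $\rho$, and let $\lambda\in[\mu,L]$. Take $f_i=\frac\lambda2|\theta|^2$ on $\mathbb C=\mathbb R^2$. Every zero $z$ of $A+\lambda B$ gives a solution $z^{-t}$, so there is no zero with $|z|<1/\rho$. On this disc, the function

$$G=\frac{A+LB}{A+\mu B}$$

is therefore analytic and omits $(-\infty,0]$. Its principal logarithm $\psi$ satisfies $|\operatorname{Im}\psi|<\pi$.

Now add a nonzero linear term to a single component. Then $\theta^*\ne0$. The sequence $g^{(t)}$ approaches an $n$-periodic sequence with mean zero, all of whose other Fourier coefficients are nonzero. Passing to the limit in (9) gives $A(1)=0$ and $B(\omega)=B(\bar\omega)=0$, where $\omega=e^{2\pi\mathrm i/n}$. Hence

$$\psi(1)=\ln\kappa,\qquad\psi(\omega)=\psi(\bar\omega)=0 .$$

Define

$$\Psi(z)=\psi(z)+\psi(z^2)-\psi(\omega z)-\psi(\bar\omega z),$$

so that $\Psi(1)=2\ln\kappa$. We have $\psi(\bar z)=\overline{\psi(z)}$. Lemma 6, applied to $(\omega z,\bar\omega z,\bar z^2)$, thus gives $|\operatorname{Im}\Psi|\le3\pi$ on the unit circle. By the maximum principle this also holds in the unit disc.

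If $F$ is analytic on $|z|<R$ and $|\operatorname{Im}F|\le b$, the Schwarz–Pick lemma gives $|F'(z)|\le\frac{4b}{\pi}\frac{R}{R^2-|z|^2}$. For $|z|=e^{-\tau}$ it follows that

$$|z\psi'(z)|\le\frac2{\tau+r}\quad(\tau\ge0),\qquad|z\Psi'(z)|\le\frac6\tau\quad(\tau>0).\tag{10}$$

Put $\tau_0=2\pi/n$. Integrating the first bound along the unit circle from $1$ to $\omega$ gives $2<\ln\kappa\le2\tau_0/r$. Hence $r<\tau_0$.

The first bound also gives $|\Psi(1)-\Psi(e^{-r})|\le10$. At $z=e^{-\tau_0}$ it shows that each of $\psi(z^2)$, $\psi(\omega z)$ and $\psi(\bar\omega z)$ is within $2$ of $\psi(z)$, so $|\Psi(e^{-\tau_0})|\le6$. Between $e^{-r}$ and $e^{-\tau_0}$ we use the second bound. Altogether,

$$2\ln\kappa\le16+6\ln\frac{2\pi}{nr},$$

which implies $nr\le91\,\kappa^{-1/3}$. If the method is only required to work on quadratics, we use the trivial bound $|\operatorname{Im}\Psi|\le4\pi$ in place of Lemma 6. The factor $6$ before the logarithm becomes $8$, and $nr=\mathcal O(\kappa^{-1/4})$.

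*Matching methods.* For a parameter $\rho$, with $\sigma=\rho^n$, define

$$U=\sigma\sum_{k=1}^nz^k,\qquad V=\sum_{k=0}^{n-1}\rho^{2k}z^k,\qquad M=1-\frac{\sigma^2}n\sum_{k=1}^nz^k .$$

The zeros of $V$ have modulus $\rho^{-2}$. On $|z|=1/\rho$ we have $U=(\rho z)^n\overline V$. By the Schwarz lemma, $|U/V|\le\rho|z|$ inside this circle. Define the method by

$$A+LB=V+U,\qquad A+\mu B=(V-U)M .$$

Then $A(0)=1$ and $B(0)=0$, and $B$ vanishes at all $n$-th roots of unity other than $1$. Let

$$X=\frac{V(1)}{U(1)}=\frac{e^r}{n}\sum_{a=1}^n\cosh\big((n+1-2a)r\big).$$

The condition $A(1)=0$ is equivalent to $\kappa(X-1)(1-\sigma^2)=X+1$. By continuity we can choose $\rho$ to satisfy it. If $nr\le1$, then $X-1=\mathcal O(r+n^2r^2)$, so $1/\kappa=\mathcal O(nr^2+n^3r^3)$. In either case $nr=\Omega(\kappa^{-1/3})$ for $\kappa\le n^3$.

We show that this method has rate $\rho'=\sqrt\rho$. Since $A(1)=0$ and $B$ annihilates $n$-periodic sequences of mean zero, we may assume $\theta^*=0$, $f(0)=0$ and $f_i=f$. Define $p^{(t)},q^{(t)},\varphi^{(t)}$ from $\theta^{(t)}$ as in (4), with $h=f-\frac\mu2\|\cdot\|^2$. Then $2\theta=q+p$ and $2g=\mu q+Lp$. With $v=Mq$, the recursion becomes

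$$V(v+p)=U(v-p).$$

Write $\|u\|_T^2=\sum_{t\le T}\rho'^{-2t}\|u^{(t)}\|^2$. Below, $C$ denotes constants that account for the starting points and do not depend on $T$. Parseval's identity and causality give

$$\|v+p\|_T\le(\rho/\rho')\,\|v-p\|_T+C .$$

On the other hand, (4) gives

$$\langle p^{(t)},v^{(t)}\rangle\ge\varphi^{(t)}-\frac{\sigma^2}n\sum_{k=1}^n\varphi^{(t-k)} .$$

Since $\varphi\ge0$ and $\sigma^2\rho'^{-2k}\le1$ for $k\le n$, weighted summation yields $\|v-p\|_T\le\|v+p\|_T+C$. Both norms are therefore bounded in $T$. So is $\|q\|_T$, because $\|q\|_T\le\|v\|_T+\sigma\|q\|_T+C$. Hence $\theta^{(t)}=\mathcal O(\rho'^{\,t})$.

For quadratics take $A+LB=(V+U)^2$ and $A+\mu B=(V-U)^2$. Again $B$ vanishes at the required points. The quotient $(V+U)/(V-U)$ has positive real part on $|z|<1/\rho$, so no $A+\lambda B$ with $\lambda\in[\mu,L]$ vanishes there. The method thus has rate $\sqrt\rho$ once $A(1)=0$. This condition reads $\sqrt\kappa\,(X-1)=X+1$, and it gives $nr=\Omega(\kappa^{-1/4})$ for $\kappa\le n^3$. $\square$

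The remaining lemma is what separates general convex functions from quadratics. It uses a squared distance function to sustain an orbit, as in [6]. It is also related to the phase limitations for stability multipliers in [15].

**Lemma 6.** *Suppose a stationary method has a rate $\rho<1$ on all homogeneous problems. If $|z_1|=|z_2|=|z_3|=1$ and $z_1z_2z_3=1$, then $\left|\sum_k\operatorname{Im}\psi(z_k)\right|<2\pi$.*

*Proof.* The set of such triples is connected. The sum vanishes at $(1,1,1)$ and changes sign under conjugation. If the claim fails, the sum therefore equals $2\pi$ at some triple. The numbers $\chi_k=\pi-\operatorname{Im}\psi(z_k)$ are then positive and sum to $\pi$. Define sequences in $\mathbb C^3=\mathbb R^6$ by

$$q_k^{(t)}=\sqrt{\frac{|G(z_k)|}{\sin\chi_k}}\;z_k^{-t},\qquad p_k^{(t)}=-\frac{q_k^{(t)}}{G(z_k)} .$$

For any times $t,t'$,

$$\langle p^{(t)},q^{(t')}-q^{(t)}\rangle=\sum_{k=1}^3\frac{\cos\xi_k-\cos\chi_k}{\sin\chi_k},\tag{11}$$

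where the angles $\xi_k=\chi_k-(t-t')\arg z_k$ sum to $\pi$ modulo $2\pi$. With $s_k=\sin\chi_k$ we have Wolstenholme's inequality

$$0\le\left|s_1-s_2e^{\mathrm i\xi_3}-s_3e^{-\mathrm i\xi_2}\right|^2=\sum_ks_k^2-2s_1s_2s_3\sum_k\frac{\cos\xi_k}{s_k},$$

with equality for $\xi=\chi$. So (11) is nonpositive. This means that $q^{(t)}$ is the projection of $\theta^{(t)}=q^{(t)}+p^{(t)}$ onto the closed convex hull $Q$ of all $q^{(t')}$.

Let every component equal

$$f(\theta)=\frac\mu2\|\theta\|^2+\frac{L-\mu}2\operatorname{dist}(\theta,Q)^2 .$$

This function is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $g^{(t)}=\mu q^{(t)}+Lp^{(t)}$. Consequently

$$A\theta+Bg=(A+\mu B)q+(A+LB)p=0,$$

so $\theta^{(t)}$ is a trajectory of the method. But $\operatorname{Im}\psi(z_k)>0$ implies $z_k\ne1$ and $G(z_k)\ne1$. Each coordinate rotates forever on a circle of positive radius, which contradicts convergence. $\square$

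## 4 Discussion and Conclusion

By Theorem 1, the dimension-free number of evaluations that a deterministic method needs to reduce the distance to the optimum by a factor $\varepsilon$ is $(1+o(1))\ln\varepsilon/\ln\rho$ as $\varepsilon\to0$. Neither function values nor an adaptive choice of components improves on round robin. For $n=1$ we recover the rate $1-1/\sqrt\kappa$ of [4, 13]. For $n\ge2$, inequality (2) shows that the sum structure strictly helps.

Two limits of (1) quantify the gain:

$$\ln\frac1\rho\sim\sqrt{\frac{12}{(n^2+9n+2)\,\kappa}}\quad(\kappa\to\infty),\qquad\rho^n\to e^{-R}\ \text{ with }\ \frac{\sinh R}{R}=\frac{\kappa+1}{\kappa-1}\quad(n\to\infty).$$

On large ill-conditioned problems, method (3) thus needs asymptotically $\sqrt{12}$ times fewer passes than the best full gradient method. For $\kappa=100$ and large $n$, one pass multiplies the bound on the objective gap by about $0.996$ for the scheme of [5], by $0.81$ for the best full gradient method, and by $0.50$ for (3). No deterministic method improves the last number.

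Theorem 5 shows that the dependence on $\kappa$ observed in [5] has a second cause, unrelated to adversarial data. To converge exactly, a stationary round-robin method must cancel every oscillation whose period is one pass, and this limits how fast it can move. The examples in the proof work for every order of the components, so no initial shuffle removes the obstruction.

The results have limits. The upper bound in Theorem 1 needs strong convexity of each component, whereas [5] assumes it only for $f$. The lower bounds apply to that larger class as well, but its exact rate remains open. The two bounds of Theorem 1 share their rate but not their prefactor, and the lower bound requires a dimension that grows with $T$. Theorem 5 concerns constant coefficients only, and we have shown it to be tight only for $\kappa\le n^3$. That range contains the whole regime $n\ge2\kappa$ in which randomized SAG is free of the condition number.

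## References

[1] Y. Arjevani, S. Shalev-Shwartz, and O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *Journal of Machine Learning Research*, 17, 2016.

[2] D. Blatt, A. O. Hero, and H. Gauchman. A convergent incremental gradient method with a constant step size. *SIAM Journal on Optimization*, 18(1), 2007.

[3] A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In *Advances in Neural Information Processing Systems (NIPS)*, 2014.

[4] Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 68, 2022.

[5] T. Glasmachers. Small stochastic average gradient steps. *NIPS Workshop on Optimizing the Optimizers*, 2016.

[6] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

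[7] M. Gürbüzbalaban, A. Ozdaglar, and P. A. Parrilo. On the convergence rate of incremental aggregated gradient algorithms. *SIAM Journal on Optimization*, 27(2), 2017.

[8] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1), 2016.

[9] A. Mokhtari, M. Gürbüzbalaban, and A. Ribeiro. Surpassing gradient descent provably: A cyclic incremental method with linear convergence rate. *SIAM Journal on Optimization*, 28(2), 2018.

[10] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[11] M. Schmidt, N. Le Roux, and F. Bach. Minimizing finite sums with the stochastic average gradient. *Mathematical Programming*, 162, 2017.

[12] V. Ugrinovskii, I. R. Petersen, and I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*, 155, 2023.

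[13] B. Van Scoy, R. A. Freeman, and K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Systems Letters*, 2(1), 2018.

[14] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems (NIPS)*, 2016.

[15] J. Zhang, J. Carrasco, and W. P. Heath. Duality bounds for discrete-time Zames–Falb multipliers. *IEEE Transactions on Automatic Control*, 67(7), 2022.

[16] F. Zhu, R. W. Heath Jr., and A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.
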